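# How Many Subspaces Does a Random Subspace Ensemble Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The random subspace ensemble (RaSE) of Tian and Feng (2021) selects the best of $B_2$ random feature subsets, repeats this $B_1$ times, and votes. In linear discriminant analysis with $p$ features, $s$ signals and subsets of size at most $D$, its guarantee requires $B_2\gg(p/D)^s$. We prove that no choice of criterion, base classifier, subspace distribution or threshold lowers the total budget $B_1B_2$ by more than an iterated-logarithm factor, whatever the sample size. The obstacle is correlation among the irrelevant features, rather than the need to cover the signals. If those features are independent, the optimal budget is $p^{2+o(1)}$ for every fixed $s\ge2$. If the covariance has bounded spectrum, the optimal exponent lies between $2\sqrt s-2$ and $O(s^{2/3})$. Finally, with $T$ iterations and $o(p)$ selected features, the optimal exponent under bounded spectrum is exactly $\lceil s/(T+1)\rceil$.

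## 1. Introduction

Many ensemble classifiers give each member a low-dimensional view of the data. Ho (1998) used random feature subsets. Cannings and Samworth (2017) used random projections, kept the best projection in each group, and tuned the voting threshold. Tian and Feng (2021) adapted this design to sparse classification. Their method, RaSE, accepts any subspace criterion and any base classifier, and predicts by thresholding

$$\nu(x)=\frac1{B_1}\sum_{j=1}^{B_1}h_j(x_{S_{j*}}), \tag{1}$$

where $S_{j*}$ is the best of $B_2$ random subspaces. Their risk analysis asks $S_{j*}$ to contain all $s$ signals, which takes about $(p/D)^s$ draws. This cost led them to an iterative version.

Related analyses also count the draws needed to find the signals. Sutera et al. (2018) obtained costs of order $(p/D)^s$ for tree-based random subspaces, and $sp/D$ for a sequential variant, when the signals form a chain. Staerk et al. (2021) studied adaptive subspace search under an ordered importance condition. Tian and Feng (2023) gave sufficient budgets for screening. Joshi et al. (2024) determined adaptive and nonadaptive statistical-query exponents for support recovery under product distributions. None of these results bounds the *risk* of (1) from below over all criteria and base classifiers. A vote may be accurate although none of its members sees all the signals.

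We study the smallest budget $B_1B_2$ at which some scheme of this form is uniformly Bayes consistent for sparse linear discriminant analysis (LDA). For fixed $s\ge2$ and bounded $D\ge s$, the exponents of $p$ are as follows.

| Covariance class | Lower bound | Upper bound |
|---|---|---|
| Conditions of Tian and Feng (2021) | $s$ | $s$ (their result) |
| Bounded spectrum | $2\sqrt s-2$ | $O(s^{2/3})$ |
| Independent noise features | $2$ | $2$ |

There are three contributions. First, the exponent in the original guarantee is optimal for the whole framework. The lower bound uses real training samples and holds at every sample size. Second, best-of-$B_2$ selection can multiply statistics computed on different subspaces, which gives the other two upper bounds. Third, we determine the trade-off between iterations and subspaces.

Several ingredients have earlier sources. Our hard example is a Gaussian form of the chaining scenario of Sutera et al., with decoys added. The last step of the one-pass lower bound is the parity argument of Minsky and Papert (1969). The upper bounds cut walks into pieces, as in arithmetic depth reduction (Agrawal and Vinay, 2008). They also use polarization (see Fischer, 1994), short vertex labels as in color coding (Alon et al., 1995), and exponential weighting (Leung and Barron, 2006). The round-by-round argument follows the pattern of pointer chasing and adaptivity lower bounds (Nisan and Wigderson, 1993; Balkanski and Singer, 2018).

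Section 2 defines the schemes and models, and Section 3 states the results. Sections 4 and 5 discuss their scope. Appendix A contains all proofs.

## 2. Methodology

We observe $n$ independent copies of $(x,y)\in\mathbb R^p\times\{\pm1\}$. Write $Y$ for the training labels, $X_S$ for the training columns indexed by $S$, and $R(C)$ for the misclassification rate of $C$. A function of $(S,X_S,Y)$, and possibly of the test coordinates $x_S$, is called *local*.

### 2.1 One-Pass Schemes

**Definition 1.** A *one-pass scheme* consists of a data-independent distribution $\mathcal D$ on subsets of size at most $D$ and two measurable real-valued functions,

$$\mathrm{Cr}(S,\xi,X_S,Y)\qquad\text{and}\qquad h(S,\xi,X_S,Y,x_S).$$

It draws $B_1$ groups of $B_2$ independent *candidates* $(S,\xi)$, where $S\sim\mathcal D$ and $\xi$ is an independent random seed. The *winner* of a group minimizes $\mathrm{Cr}$, with ties broken by uniform variables included in the seeds. The scheme averages the winners' values of $h$ to form $\nu(x)$, and predicts $+1$ exactly when $\nu(x)>\alpha$. The threshold $\alpha$ may depend on anything except the test observation.

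This includes Algorithm 1 of Tian and Feng (2021) with their ratio information criterion (RIC), training error or leave-one-out error, and any base classifier. Their default $\mathcal D$ is *hierarchical uniform*: a size is drawn uniformly from $\{1,\dots,D\}$, and then a subset of that size is drawn uniformly.

### 2.2 Iterative Schemes

**Definition 2.** An *iterative scheme* has rounds $0,\dots,T$. Its history consists of $Y$ and the earlier winners with their training columns. In each round it uses the history and independent randomness to choose a local criterion and $B_1$ groups of $B_2$ candidates of size at most $D$. Its final classifier is any rule that reads the test point only on features belonging to some winner.

This includes their Algorithm 2, as well as other update rules and refitting on the selected features.

### 2.3 Sparse LDA Models

Let $y$ be uniform on $\{\pm1\}$ and $x\mid y\sim N(y\mu,\Sigma)$. The Bayes classifier is $\operatorname{sign}(\beta^Tx)$, where $\beta=\Sigma^{-1}\mu$. The minimal discriminative set is $S^*=\operatorname{supp}\beta$.

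For fixed $s$ and $M\ge1$, let $\mathcal P$ be the class of such models with

$$|S^*|=s,\qquad M^{-1}\le|\beta_j|\le M\ \ (j\in S^*),\qquad \lambda_{\min}(\Sigma)\ge M^{-1},\qquad \max_j\Sigma_{jj}\le M.$$

For $\Lambda\ge1$, the subclass $\mathcal P_\Lambda$ also requires $\lambda_{\max}(\Sigma)\le M\Lambda$. The subclass $\mathcal P_{\rm ind}$ requires $\Sigma_{ij}=0$ for $i\ne j$ unless both indices lie in $S^*$. Thus $\mathcal P=\mathcal P_p$ and $\mathcal P_{\rm ind}\subseteq\mathcal P_s$. A sequence of schemes is *consistent* on a class if its expected excess risk tends to zero uniformly over that class.

If $D\ge s$ and $D^4\log p=o(n)$, then $\mathcal P$ satisfies the LDA assumptions of Tian and Feng (2021). Their Sections 3.2–3.4 show that RaSE with RIC and LDA is then consistent when $B_2\gg(p/D)^s$.

**Example 1 (Chain with decoys).** Fix signs $\epsilon\in\{\pm1\}^s$ and constants $a,\sigma>0$. The *chain* consists of the features

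$$x_i=\epsilon_iZ_{i-1}-Z_i+W_i,\qquad i=1,\dots,s. \tag{2}$$

Here $Z_0=ay$ and $Z_s=0$. The variables $Z_1,\dots,Z_{s-1}\sim N(0,\sigma^2)$ and $W_i\sim N(0,1)$ are independent of each other and of $y$.

For a nonempty $F\subseteq\{2,\dots,s\}$, a *decoy block of type $F$* has its own signs and its own independent $Z_1,\dots,Z_{s-1}$. For each $i\in F$ it has a *layer* of $N$ features given by (2), each with a fresh $W_i$.

Choose a family $\mathcal F$ of types and include

$$K=\lfloor p/(2^ssN)\rfloor\ge1$$

independent blocks of each type. The chain and the blocks use at most $p/2$ features. The remaining features are independent standard normal *fillers*. All features may be placed at arbitrary coordinates, and we refer to chain features by their positions $1,\dots,s$ in the chain.

The decoys are independent of the chain and the label. Put $\chi(\epsilon)=\epsilon_1\cdots\epsilon_s$. Generate a point with $Z_0=0$, and let $x^\pm$ be the two points obtained by adding $\pm a$ to its last chain coordinate.

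**Proposition 1.** *For $s\ge2$ and $\delta>0$ there are $a,\sigma,M$, depending only on $s$ and $\delta$, such that every model in Example 1 has the following properties.*

*(i) It belongs to $\mathcal P_N$, its signal set is the chain, and $R(C_{Bayes})\le\delta$.*

*(ii) Every classifier $C$ satisfies*

$$R(C)\ge\tfrac12\left[\mathrm P\{C(x^+)\ne\chi(\epsilon)\}+\mathrm P\{C(x^-)\ne-\chi(\epsilon)\}\right]-\delta.$$

## 3. Theoretical Studies

We use $\mathbf E$ for expectation over the candidates alone, and $\mathrm E,\mathrm P$ for all sources of randomness. Let $\log^*p$ be the least $i\ge1$ for which the $i$-fold logarithm of $p$ is at most $1$.

### 3.1 Lower Bounds for One-Pass Schemes

**Theorem 1 (Necessary number of subspaces).** *Let $s\ge2$ and $0<\delta\le2^{-s-4}$. There are $M,c>0$, depending only on $s$ and $\delta$, such that the following holds when $D\log^*p\le cp$. For every $n$ and every one-pass scheme, a model with*

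$$R(C_{Bayes})\le\delta\qquad\text{and}\qquad \mathrm E\,R(C_n)\ge2^{-s-3}$$

*exists in each of these cases:*

*(i) in $\mathcal P_\Lambda$, if $B_1B_2\le c\,(p/D)^2\min\{\Lambda,\ p/(D\log^*p)\}^{s-2}$;*

*(ii) in $\mathcal P_1$, if $B_1B_2\le c\,(p/D)^{2\sqrt s-2}$;*

*(iii) in $\mathcal P_{\rm ind}$, if $B_1B_2\le c\,(p/D)^2$.*

Taking $\Lambda=p$ shows that consistency on $\mathcal P$ requires

$$B_1B_2\gtrsim\frac{(p/D)^s}{(\log^*p)^{s-2}}.$$

Thus RIC with LDA is optimal among all one-pass schemes, up to the iterated logarithm.

The idea is that the coefficient of $x_s$ has sign $\chi(\epsilon)$, so some group's vote must depend on all $s$ signs. A subspace that does not link its chain features to the label cannot distinguish them from decoys. Such a subspace rarely wins.

### 3.2 Multiplication by Selection

A winner sees only its own columns, but its chance of winning depends on all the other subspaces. This is enough to compute polynomials in local statistics.

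**Proposition 2.** *Let $g_\ell(S)\in\{0,1,2,\dots\}$ and $h_\ell(S,x)$, $\ell=1,\dots,L$, be local. Suppose $|h_\ell|\le g_\ell$ and $\sum_\ell g_\ell(S)\le Q$, where $Q\ge1$. Put*

$$G_\ell=\sum_{1\le|S|\le D}g_\ell(S),\qquad H_\ell(x)=\sum_{1\le|S|\le D}h_\ell(S,x).$$

*For $1\le k\le p$ and $0<\zeta\le1$, there is a one-pass scheme with hierarchical uniform subspaces, votes in $\{\pm1\}$, and*

$$B_2=Dp^D,\qquad B_1=\lceil\zeta^{-2}(Q^2/\zeta)^{2k}\rceil,$$

*with the following property. For a nonrandom $\rho>0$, every $x$, and every training set with $\sum_\ell G_\ell^k\le Q$,*

$$\mathbf E\Big|\nu(x)/\rho-\sum_\ell H_\ell(x)G_\ell^{k-1}\Big|\le C_k\zeta.$$

**Theorem 2 (Sufficient number of subspaces).** *Fix $s$ and $M$, and let $p\to\infty$ with $\log p=o(n)$. One-pass schemes with hierarchical uniform subspaces and a majority vote can be consistent in the following cases:*

*(i) on $\mathcal P_\Lambda$ with $\Lambda=p^{o(1)}$, using $D=\lceil2s/k\rceil+1$ and $B_1B_2\le p^{D+4k^2+o(1)}$, for any fixed integer $k\ge1$;*

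*(ii) on $\mathcal P_{\rm ind}$, using $D=2$, $B_2=2p^2$ and $B_1=p^{o(1)}$.*

In (i), the choice $k=\lceil s^{1/3}\rceil$ gives exponent $O(s^{2/3})$. By contrast, for bounded $D$ and $\Lambda=p^\theta$ with $0<\theta<1$, Theorem 1 gives exponent at least $2+\theta(s-2)$. So polynomially large eigenvalues force an exponent linear in $s$, and subpolynomial ones do not.

In (ii), every voter sees at most two features. The vote still attains the Bayes risk for signals with an arbitrary correlation pattern, including the chain. A count of covering subspaces therefore cannot prove Theorem 1.

### 3.3 The Effect of Iteration

**Theorem 3 (Rounds against subspaces).** *Let $s\ge2$, $\delta>0$, $p\ge2^ss$ and $b=\lceil s/(T+1)\rceil$. There are $M,C$, depending only on $s$ and $\delta$, such that for every $n$ and every iterative scheme, some model in $\mathcal P_1$ has $R(C_{Bayes})\le\delta$ and*

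$$\mathrm E\,R(C_n)\ge\frac12-\delta-C(T+1)B_1\left\{\frac Dp+B_2\Big(\frac Dp\Big)^b\right\}.$$

The bound is useful when $(T+1)B_1D=o(p)$. Some such restriction is necessary, because otherwise the winners could cover every feature and Definition 2 would allow any classifier.

**Proposition 3.** *Fix $s,M,T$, put $b=\lceil s/(T+1)\rceil$, and let $p\to\infty$ with $\log p=o(n)$.*

*(i) An iterative scheme with $D=b$, $B_2\le p^b$, and $B_1\to\infty$ arbitrarily slowly is consistent on $\mathcal P_1$.*

*(ii) Algorithm 2 of Tian and Feng (2021) is consistent on all models of Example 1 with fixed $a,\sigma$. Here it uses RIC with penalty $c_n\to0$, LDA, a majority vote, $D=s$, fixed $B_1$, and $B_2\gg p^b$.*

For bounded $D$, their own theorem uses $\lceil s/\bar p^*\rceil$ iterations and about $p^{\bar p^*}(\log p)^s$ candidates per group, under a stepwise detectability condition with step $\bar p^*$. Theorem 3 shows that a trade-off of this form is unavoidable in sparse LDA.

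## 4. Computational and Practical Issues

On the hardest models of Example 1, every one-pass scheme with bounded $D$ needs $p^{s-o(1)}$ subspaces. The published iterative algorithm needs only $p^{1+o(1)}$ once $T=s-1$. Changing the criterion or the base classifier therefore cannot replace iteration.

The difficulty belongs to the architecture. Least squares with an $\ell_1$ constraint is consistent on $\mathcal P$ in polynomial time when $\log p=o(n)$, by the persistence argument of Greenshtein and Ritov (2004).

The schemes of Theorem 2 are not practical proposals. They use seeds shared between a candidate's criterion and its classifier, and they have very small voting margins. Throughout, the constants deteriorate quickly with $s$.

## 5. Discussion

### 5.1 Summary

Under the original assumptions, the exponent $s$ of one-pass RaSE cannot be improved. It falls to $2$ when the noise features are independent, although the joint law of the signals and the label can be the same in both cases. Under bounded spectrum, iteration with few winners has optimal exponent $\lceil s/(T+1)\rceil$.

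### 5.2 Future Work

We have not determined the one-pass exponent under bounded spectrum, where a gap remains between orders $\sqrt s$ and $s^{2/3}$. We also do not know whether the iterated logarithm can be removed. Finally, Theorem 1 uses the same criterion in every group. Criteria that change between groups need a different argument.

## Appendix A. Main Proofs

The constant $C$ may change between occurrences and depends only on the fixed parameters.

### A.1 Proof of Proposition 1

Put $v_0=1$ and $v_i=\epsilon_1\cdots\epsilon_i$. By telescoping,

$$\sum_{i=1}^sv_ix_i=ay+\sum_{i=1}^sv_iW_i.$$

Hence the Bayes risk is at most $\Phi(-a/\sqrt s)$. Choose $a$ to make this at most $\delta$, and put $\sigma=a\sqrt s/\delta$.

On the chain, $\mu=a\epsilon_1e_1$. The covariance is positive definite and tridiagonal, with adjacent entries $-\epsilon_i\sigma^2$. By the cofactor formula, every entry in the first column of its inverse is nonzero. So $\beta_i\ne0$ along the chain, and $|\beta_i|$ depends only on $a,\sigma,s,i$. Off the chain, $\beta$ vanishes. Moreover,

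$$\Sigma\succeq I,\qquad \Sigma_{jj}\le1+2\sigma^2,\qquad \lambda_{\max}(\Sigma)\le1+4\sigma^2N.$$

This proves (i).

For (ii), condition on $y$ and set $Z_i'=Z_i-v_iay$ for $0\le i<s$, and $Z_s'=0$. Then $Z_0'=0$ and

$$x_i=\epsilon_iZ'_{i-1}-Z_i'+W_i+\chi(\epsilon)ay\,\mathbf 1(i=s).$$

Centering $(Z_1',\dots,Z_{s-1}')$ changes its law by at most $a\sqrt s/\sigma=\delta$ in total variation. The law of $x$ given $y$ is thus within $\delta$ of that of $x^{y\chi(\epsilon)}$, which gives (ii). ∎

### A.2 Proof of Theorem 1

Choose the placement of the features and all signs in Example 1 uniformly at random. The *environment* consists of the placement, the decoy signs, the training labels, and all Gaussian variables generating the training data. It defines a training set for every $\epsilon$. Changing $\epsilon_i$ changes only chain column $i$.

The *trace* of a subspace is the set $A$ of chain positions it contains. The *head* of $A$ is the longest interval $\{1,\dots,j\}\subseteq A$, possibly empty. Write $A'$ for the rest of $A$.

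Put $B=\max\{1,\lfloor B_2/s\rfloor\}$. Let $w_A^\epsilon$ be the probability, given the environment and $\epsilon$, that the best of $B$ candidates has trace $A$.

**Lemma 1.** *For each $\eta>0$ there is $C=C(s,\eta)$ such that, if $B\le p^s$, $K\ge CD\log^*p$ and $A'\in\mathcal F$, then*

$$\mathrm P\big(w_A^\epsilon>CDK^{-1}N^{-|A'|}\big)\le\eta.$$

*Proof.* **Step 1: complete $A'$ to a block.** Choose a uniformly random set $V$ of $(N-1)|A'|$ fillers, and randomly allot $N-1$ of them to each $i\in A'$. Let $w'$ be the probability, given also $V$, that the winner has trace $A$ and misses $V$.

A fixed subspace meets $V$ with probability at most $2sND/p\le D/K$. Markov's inequality applied to $w_A^\epsilon-w'$ therefore gives

$$\mathrm P(w_A^\epsilon>2w')\le2D/K. \tag{3}$$

Form *virtual data* as follows. Erase the columns in $O=S^*\setminus A$. Replace each column allotted to $i$ by a copy of chain feature $i$ with fresh $W_i$.

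Then $U_0=A'\cup V$ is distributed as a block of type $A'$. It is independent of the labels and the other remaining columns. Indeed, a head of length $j$ uses only $Z_0,\dots,Z_j$, whereas $A'\subseteq\{j+2,\dots,s\}$ uses none of these.

Let $\mathcal G$ record $O$, the labels, the virtual data, and the unordered family of the $K+1$ blocks of type $A'$ with their layers. Given $\mathcal G$, the block $U_0$ is uniform in this family. Given also $U_0$, the set $A'$ is uniform among the $N^{|A'|}$ choices of one feature from each of its layers.

**Step 2: compare the two selections.** Order the candidates that miss $O$ by their virtual criterion values. Place the candidates that meet $O$ after them, using the tie-breakers throughout. This order is $\mathcal G$-measurable and has no atoms, so the rank quantile $u$ of a random candidate is uniform on $[0,1]$.

For a block $U$ in the family, let $m_U(t)$ be the probability that a candidate meets $U$ and has $u\le t$. The blocks are disjoint, so

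$$\sum_Um_U(t)\le Dt. \tag{4}$$

Among $B$ candidates, the expected number that meet $U$ and precede every candidate missing $U$ is

$$r_U=B\int_0^1\{1-t+m_U(t)\}^{B-1}\,dm_U(t).$$

Suppose the real winner has trace $A$ and misses $V$. Its criterion value is unchanged in the virtual data, and its intersection with $U_0$ is exactly $A'$. Any candidate missing $U_0$ either meets $O$ or also has an unchanged value. So the real winner precedes all such candidates in the virtual order. Averaging over the location of $A'$ in $U_0$ gives

$$\mathrm E[w'\mid\mathcal G,U_0]\le N^{-|A'|}r_{U_0}. \tag{5}$$

**Step 3: bound $r_U$ for most blocks.** Set $z_0=32$, $z_{i+1}=e^{z_i/8}$ and $t_i=\min(1,z_i/B)$. Let $I$ be the first index with $z_I\ge B$. Then $I\le C\log^*p$.

Call $U$ *regular* if $m_U(t_i)\le t_i/2$ for all $i<I$. By (4), at most $2DI$ blocks are irregular.

The function $t-m_U(t)$ is nondecreasing. For regular $U$, the integrand of $r_U$ on $(t_i,t_{i+1}]$ is therefore at most $(1-t_i/2)^{B-1}\le e^{-z_i/4}$. Using (4) again,

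$$\sum_{U\text{ regular}}r_U\le D\Big(z_0+\sum_{i<I}e^{-z_i/4}z_{i+1}\Big)\le33D.$$

Together with (5), this yields

$$\mathrm E[w'\mathbf 1(U_0\text{ regular})]\le33DK^{-1}N^{-|A'|},\qquad \mathrm P(U_0\text{ irregular})\le2DI/K.$$

Markov's inequality and (3) complete the proof. ∎

We now choose the models.

- For (i), use all types and $N=\lfloor\min\{\Lambda,c_1p/(D\log^*p)\}\rfloor$.
- For (ii), use all types and $N=1$.
- For (iii), use only the type $\{2\}$ and $N=1$, so that the noise features are independent.

Choose $c_1$, and then $c$, small enough that $N\ge1$ and Lemma 1 applies with $\eta=4^{-s}/8$. Put $q=D/p$. Then $qN\le1$ and $D/K\le CqN$.

Random placement gives $\mathrm E\,\mathcal D(S\supseteq A)\le q^{|A|}$. Also $w_A^\epsilon\le B_2\mathcal D(S\supseteq A)$. Apply Markov's inequality and Lemma 1, with a union bound over $A$ and $\epsilon$. With probability at least $3/4$, the environment satisfies, for all $A$ and $\epsilon$,

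$$w_A^\epsilon\le CB_2q^{|A|}, \tag{6}$$

$$w_A^\epsilon\le CqN^{1-|A'|}\quad\text{if }A'\in\mathcal F. \tag{7}$$

Fix such an environment, and use the same candidates for every $\epsilon$. Call a group *complete* if its winners, as $\epsilon$ ranges over $\{\pm1\}^s$, together cover the chain.

**Complete groups are rare.** A complete group contains a minimal cover by $k\le s$ distinct candidates. Let their traces be $A_1,\dots,A_k$, and let them win under $\epsilon^1,\dots,\epsilon^k$.

For fixed indices of these candidates, choose disjoint subgroups of size $B$, one containing each. This is possible because $kB\le B_2$. Each candidate must be best in its subgroup and have its specified trace. These events are independent, with probabilities $w_{A_i}^{\epsilon^i}/B$. There are at most $B_2^k\le(2sB)^k$ choices of indices. Hence the probability of completeness is at most

$$C\max\prod_{i=1}^kw_{A_i}^{\epsilon^i}, \tag{8}$$

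where the maximum is over minimal covers and sign vectors.

Order the cover so that $A_1$ has the longest head. All other heads lie in $A_1$, so minimality gives $A_i'\ne\varnothing$ for $i\ge2$. Put $d_1=|A_1|$ and $d_i=|A_i'|$ for $i\ge2$. Then $\sum_id_i\ge s$.

In case (i), apply (6) to $A_1$ and (7) to the others. Since $d_1+k-1\ge2$, the product in (8) is at most

$$CB_2(qN)^{d_1+k-1}N^{-\sum_id_i}\le CB_2q^2N^{2-s}.$$

In case (ii), apply (6) at an index where $d_i\ge s/k$. Apply (7) at every other index $i\ge2$, and bound any remaining factor by $1$. The product is at most

$$CB_2q^{s/k+k-2}\le CB_2q^{2\sqrt s-2}.$$

In case (iii), either some trace has at least two elements, or both $\{1\}$ and $\{2\}$ occur as traces. In both cases the product is at most $CB_2q^2$.

Take a union bound over the $B_1$ groups, with $c$ small. With overall probability at least $1/2$, no group is complete.

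**Without a complete group, the vote errs.** Construct $x^\pm(\epsilon)$ from the same Gaussian variables for all $\epsilon$. Changing $\epsilon_i$ changes only their $i$th chain coordinate.

In an incomplete group, some position $i$ belongs to none of the possible winners. Their criterion values and outputs do not depend on $\epsilon_i$. The actual winner is always the best of these candidates, so the group's vote does not depend on $\epsilon_i$. Pairing sign vectors that differ at $i$, and summing over the groups, gives

$$\sum_\epsilon\chi(\epsilon)\big\{\nu_\epsilon(x^+(\epsilon))-\nu_\epsilon(x^-(\epsilon))\big\}=0. \tag{9}$$

If the classifier predicted $\pm\chi(\epsilon)$ at $x^\pm(\epsilon)$ for every $\epsilon$, each summand in (9) would be positive, whatever the thresholds. So at least one of these $2^{s+1}$ predictions fails.

By Proposition 1(ii), the risk averaged over the random model, training data and candidates is at least $2^{-s-2}-\delta\ge2^{-s-3}$. Some fixed model therefore has at least this expected risk. ∎

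### A.3 Proof of Proposition 2

Put $\eta=\zeta/Q^2$ and

$$\Pi(u)=\frac1{(k-1)!}\frac{d^{k-1}}{du^{k-1}}\{u(1-u)\}^{k-1}.$$

Up to sign, this is a shifted Legendre polynomial, so $|\Pi|\le1$ on $[0,1]$.

Using its seed, a candidate $S$ chooses level $\ell$ with probability

$$\frac{\eta\,g_\ell(S)}{B_2\mathcal D(S)}.$$

These probabilities sum to at most $1$, since $B_2\mathcal D(S)\ge1$. The candidate then draws $u$ uniformly from $[0,1]$ and receives criterion value $\ell+u$. Its vote is a random sign with mean $\Pi(u)h_\ell(S,x)/g_\ell(S)$. A candidate that chooses no level receives value $L+2$ and votes by a fair coin.

A random candidate has value below $\ell+u$ with probability

$$F_\ell(u)=\frac\eta{B_2}\Big(\sum_{\ell'<\ell}G_{\ell'}+uG_\ell\Big).$$

Consequently,

$$\mathbf E\,\nu(x)=\eta\sum_\ell H_\ell(x)\int_0^1\Pi(u)\{1-F_\ell(u)\}^{B_2-1}\,du.$$

Integrate by parts $k-1$ times. All boundary terms vanish. The $G_\ell$ are nonnegative integers, so $\sum G_\ell\le\sum G_\ell^k\le Q$, and hence

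$$1-\eta Q\le(1-F_\ell)^{B_2-k}\le1.$$

The integral therefore equals $\kappa(\eta G_\ell)^{k-1}(1-\vartheta_\ell)$, where

$$0\le\vartheta_\ell\le\eta Q,\qquad \kappa=\frac{(k-1)!}{(2k-1)!}\prod_{i=1}^{k-1}\Big(1-\frac i{B_2}\Big).$$

Since $B_2\ge k$, the number $\kappa$ is bounded below in terms of $k$.

Set $\rho=\kappa\eta^k$. As $|H_\ell|\le G_\ell$, the bias of $\nu(x)/\rho$ is at most $\eta Q^2=\zeta$. The votes are independent given the data and $x$, so its standard deviation is at most $1/(\rho\sqrt{B_1})\le\zeta/\kappa$. ∎

### A.4 Proof of Theorem 2

Put $\lambda=\log(e\Lambda)$, taking $\Lambda=s$ in case (ii). Set

$$m=\lceil\sqrt{\lambda\log p}\,\rceil,\qquad J=\lceil(\log p/\lambda)^{1/20}\rceil.$$

Then $J\to\infty$, $J\le m$, $J^4\lambda/m\to0$ and $m\log J=o(\log p)$.

Use observations $m+1,\dots,n$ to estimate $\mu$ by the mean of $yx$, and $\Sigma$ by the mean of $xx^T$ minus $\hat\mu\hat\mu^T$. Put $\tau=\{2M^2(1+sM)\}^{-1}$. Define a graph on $\{0,\dots,p\}$ by joining $0$ to $j$ if $|\hat\mu_j|\ge\tau$, and joining distinct features $i,j$ if $|\hat\Sigma_{ij}|\ge\tau$. Its restriction to $S\cup\{0\}$ is local.

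**Lemma 2.** *With probability tending to one uniformly over $\mathcal P_\Lambda$, all degrees are at most $C\Lambda$ and $S^*\cup\{0\}$ induces a connected subgraph. On $\mathcal P_{\rm ind}$, there are then no other edges.*

*Proof.* All coordinates have bounded means and variances. By Bernstein's inequality and a union bound, all estimated entries are within $\tau/2$ of their targets with probability tending to one. The degree bound follows from $\sum_j\Sigma_{ij}^2\le M^2\Lambda$ and $\|\mu\|_2^2\le M\Lambda\,\beta^T\Sigma\beta\le C\Lambda$.

Suppose a nonempty $U\subseteq S^*$ has no edge to $(S^*\cup\{0\})\setminus U$. The equation $\Sigma\beta=\mu$ gives

$$\|\Sigma_{UU}\beta_U\|_\infty\le\tfrac32\tau(1+sM)<M^{-2}.$$

This contradicts $\|\Sigma_{UU}\beta_U\|_2\ge\sqrt{|U|}\,M^{-2}$.

On $\mathcal P_{\rm ind}$, every entry corresponding to another possible edge has population value zero. ∎

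We work on this event. In case (i), put $r=\lceil2s/k\rceil$. In case (ii), put $r=1$ and $k=2s$. In both cases $D=r+1$ and $kr\ge2s$.

**Step 1: a consistent sum over walks.** Let $\mathcal W$ be the set of walks $w=(w_0,\dots,w_{kr})$ with $w_0=0$. There are at most $(C\Lambda)^{kr}$ of them. One of them visits all of $S^*$: traverse a spanning tree, and then move back and forth along an edge.

Let $\phi$ round to the nearest point of $\{i/J:i\in\mathbb Z,\ |i|\le J^2\}$, and set $x_0=0$. Define

$$f_{w,\theta}(x)=\sum_{i=1}^{kr}\theta_i\phi(x_{w_i}).$$

Let $\hat\theta_w$ minimize its mean squared error for $y$ on the first $m$ observations, subject to $\|\theta\|_1\le sM$. Take the minimizer of least Euclidean norm. Write $f_w$ for the fitted function and $\hat{\mathcal L}_w\le1$ for the minimum. Put

$$\mathcal Z=\sum_{w\in\mathcal W}e^{-m\hat{\mathcal L}_w}\ge e^{-m},\qquad f=\mathcal Z^{-1}\sum_{w\in\mathcal W}e^{-m\hat{\mathcal L}_w}f_w.$$

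The best linear predictor of $y$ is $f^*(x)=\beta^Tx/(1+\mu^T\beta)$. Denote its mean squared error by $\mathcal L^*$.

The graph is independent of the first $m$ observations. By Hoeffding's inequality, the empirical second moments of $y$ and the rounded features on these walks have maximal error $O_p(J^2\sqrt{\lambda/m})=o_p(1)$. Also, $\|\phi(x_j)-x_j\|_{L^2}\to0$ uniformly. Hence the empirical error of $f_{w,\theta}$ equals

$$\mathcal L^*+\|f_{w,\theta}-f^*\|_{L^2}^2+o_p(1),$$

uniformly over $w$ and admissible $\theta$.

A walk covering $S^*$ shows that $\min_w\hat{\mathcal L}_w\le\mathcal L^*+o_p(1)$. The exponentially weighted average of the $\hat{\mathcal L}_w$ exceeds their minimum by at most $m^{-1}\log|\mathcal W|=o(1)$. Jensen's inequality now gives

$$\|f-f^*\|_{L^2}=o_p(1). \tag{10}$$

**Step 2: cut the walks into local pieces.** The *signature* of a vertex is the vector of its first $m$ rounded observations. There are at most $(2J^2+1)^m=p^{o(1)}$ signatures.

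Give each feature a *tag*: its index in case (i), and its signature in case (ii). Vertex $0$ has a special tag. The number $\Theta$ of possible tags is $p+1$ in case (i) and $p^{o(1)}$ in case (ii).

With probability tending to one, distinct nonisolated vertices have distinct tags. In case (ii), this holds because only $s$ features are nonisolated, and for $i\ne j$,

$$\mathrm P\{\phi(x_i)=\phi(x_j)\}\le\mathrm P(|x_i-x_j|\le1/J)+\mathrm P(|x_i|\vee|x_j|>J)\to0.$$

A *segment* is a walk $e=(e_0,\dots,e_r)$. Its *support* is its set of nonzero vertices. Its *profile* records the tags of its two endpoints and the signatures of $e_1,\dots,e_r$.

Let $\gamma_\psi(S)$ count the segments with profile $\psi$ and support exactly $S$. This is a bounded local function. Put $\Gamma_\psi=\sum_S\gamma_\psi(S)$. The first tag determines the starting vertex, so $\Gamma_\psi\le(C\Lambda)^r$.

A *plan* is a sequence $\pi=(\psi_1,\dots,\psi_k)$ of possible profiles that starts at the tag of $0$ and has matching consecutive endpoint tags. There are at most $\Theta^kp^{o(1)}$ plans. Walks in $\mathcal W$ correspond bijectively to choices of a plan and one segment for each of its profiles.

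Given $Y$, the plan determines $\hat\theta_w$ and $\hat{\mathcal L}_w$. Denote them by $\hat\theta_\pi$ and $\hat{\mathcal L}_\pi$. Define the local function

$$\tilde h_{\pi,i}(S,x)=\frac{e^{-m\hat{\mathcal L}_\pi}}{sMJ}\sum_e\sum_{j=1}^r\hat\theta_{\pi,(i-1)r+j}\,\phi(x_{e_j}),$$

where $e$ ranges over segments with support $S$ and profile $\psi_i$. Then $|\tilde h_{\pi,i}|\le\gamma_{\psi_i}$, and the bijection gives

$$\frac{\mathcal Zf(x)}{sMJ}=\sum_\pi\sum_{i=1}^k\Big(\sum_S\tilde h_{\pi,i}(S,x)\Big)\prod_{j\ne i}\Gamma_{\psi_j}. \tag{11}$$

**Step 3: apply Proposition 2.** Taking $k-1$ successive differences of $z^{k-1}$ gives

$$\prod_{j\ne i}\Gamma_{\psi_j}=\frac1{(k-1)!}\sum_{I\subseteq\{1,\dots,k\}\setminus\{i\}}(-1)^{k-1-|I|}\Big(\Gamma_{\psi_i}+\sum_{j\in I}\Gamma_{\psi_j}\Big)^{k-1}.$$

For $\ell=(\pi,i,I)$, set

$$g_\ell=\gamma_{\psi_i}+\sum_{j\in I}\gamma_{\psi_j},\qquad h_\ell=\frac{(-1)^{k-1-|I|}}{(k-1)!}\,\tilde h_{\pi,i}.$$

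Then $|h_\ell|\le g_\ell$, and (11) equals $\sum_\ell H_\ell(x)G_\ell^{k-1}$. A deterministic $Q=\Theta^kp^{o(1)}$ bounds $\sum_\ell g_\ell(S)$ for all data, and bounds $\sum_\ell G_\ell^k$ on our event.

Apply Proposition 2 with $\zeta=e^{-2m}=p^{-o(1)}$. This gives $B_2=Dp^D$ and $B_1=\Theta^{4k^2}p^{o(1)}$, which are the stated budgets. By (10) and (11), at an independent test point,

$$\frac{sMJ}{\rho\mathcal Z}\,\nu(x)=f(x)+O_p(Je^{-m})=f^*(x)+o_p(1).$$

The factor on the left is positive. The variable $f^*(x)$ has a uniformly bounded density, and its sign is the Bayes rule. The majority vote therefore agrees with that rule with probability tending to one, uniformly over the class. ∎

### A.5 Proof of Theorem 3

Use Example 1 with $N=1$, all types, and uniformly random placement and signs. Put $B_*=(T+1)B_1$. We exclude two kinds of event.

**Skipping a position.** For $i<s$, let $E_i$ be the following event: some winner contains a chain position beyond $i$ but does not contain $i$, and no winner of an earlier round contains $i$.

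Run the scheme again with the same randomness, disqualifying every candidate that contains $i$. If a group has no candidate left, stop at the end of that round. The two histories agree until a real winner contains $i$. In that round, every real winner missing $i$ also wins in the modified run. So $E_i$ implies that a modified winner meets $\{i+1,\dots,s\}$.

The modified run never reads column $i$. Without that column, the tail $\{i+1,\dots,s\}$ is exchangeable with the $K$ decoy blocks of its type. The winners meet at most $B_*D$ of these $K+1$ blocks. Hence

$$\mathrm P(E_i)\le\frac{B_*D}{K+1}\le\frac{CB_*D}p.$$

**Advancing too far.** For $i\le s-b+1$, let $E_i'$ be the following event: some candidate contains $\{i,\dots,i+b-1\}$, and no winner of an earlier round meets $\{i,\dots,s\}$.

This time, replace columns $i,\dots,s$ by independent standard normal columns, and rerun the scheme with the same randomness. These columns and the fillers form an exchangeable pool of size at least $p/2$. Given the pool and the modified run, their locations are uniform in the pool. Except with probability at most

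$$2sB_*D/p+B_*B_2(2D/p)^b, \tag{12}$$

no modified winner meets $\{i,\dots,s\}$, and no modified candidate contains $\{i,\dots,i+b-1\}$.

In that case the two runs have the same candidates up to and including the first round in which a real winner meets $\{i,\dots,s\}$. Indeed, before that round, both runs select the best candidate missing this set, and those candidates have identical criterion values. Thus (12) bounds $\mathrm P(E_i')$.

**Conclusion.** Suppose none of these events occurs. Let $j$ be the largest chain position selected before a given round, with $j=0$ if there is none.

If a winner in that round contained a position $v\ge j+b$, then the absence of $E_{j+1},\dots,E_{v-1}$ would force it to contain $j+1,\dots,v$. This would imply $E'_{j+1}$. So the largest selected position increases by at most $b-1$ per round.

Since $(T+1)(b-1)<s$, feature $s$ is never selected. The classifier then takes the same value at $x^+$ and $x^-$, and its risk is at least $1/2-\delta$ by Proposition 1(ii). A union bound over the excluded events, followed by averaging over the models, completes the proof. ∎

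### A.6 Proof of Proposition 3

(i) Use the graph of Lemma 2. Let each group list all nonempty subsets of size at most $b$. There are at most $p^b$ of these.

Let $U$ consist of $0$ and the features of the earlier winners. Call $S$ *admissible* if each of its vertices is connected to $U$ within $S\cup U$. The criterion prefers admissible sets and breaks ties uniformly.

Degrees and the number of rounds are bounded, so each round has a bounded positive number of admissible sets. Since $B_1\to\infty$, all of them win with probability tending to one. At the end, $U$ is the ball of radius $(T+1)b\ge s$ about $0$. It has bounded size and contains $S^*$. Uniform convergence of the estimated means and covariances makes LDA on $U\setminus\{0\}$ consistent.

(ii) Uniformly over $|S|\le s$, RIC converges to $-4\mu_S^T\Sigma_{SS}^{-1}\mu_S$. The features of $S$ outside its head are jointly independent of the head and the label. So this limit depends only on the length $j$ of the head. It decreases strictly with $j$, because the cofactor formula gives feature $j$ a nonzero LDA coefficient in the model on $\{1,\dots,j\}$. Thus, with probability tending to one, a longer head always wins.

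Suppose all winners of a round contain $\{1,\dots,j\}$. For large $p$, the update in Algorithm 2 gives these features weight $1$ and every other feature weight at least $C_0/p$, where $C_0$ is that algorithm's constant. The total weight is at most $s+C_0$.

A candidate in the next round therefore equals $\{1,\dots,\min(s,j+b)\}$ with probability at least $cp^{-b}$. The same bound holds in round $0$ with $j=0$. Since $B_2\gg p^b$, this set appears in every group with probability tending to one.

After $T+1$ rounds, all winners equal $S^*$, and their common LDA classifier is consistent. ∎

## References

Agrawal, M. and Vinay, V. (2008). Arithmetic circuits: a chasm at depth four. *FOCS*.

Alon, N., Yuster, R. and Zwick, U. (1995). Color-coding. *Journal of the ACM*, 42.

Balkanski, E. and Singer, Y. (2018). The adaptive complexity of maximizing a submodular function. *STOC*.

Cannings, T. I. and Samworth, R. J. (2017). Random-projection ensemble classification. *Journal of the Royal Statistical Society, Series B*, 79.

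Fischer, I. (1994). Sums of like powers of multivariate linear forms. *Mathematics Magazine*, 67.

Greenshtein, E. and Ritov, Y. (2004). Persistence in high-dimensional linear predictor selection and the virtue of overparametrization. *Bernoulli*, 10.

Ho, T. K. (1998). The random subspace method for constructing decision forests. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 20.

Joshi, N., Misiakiewicz, T. and Srebro, N. (2024). On the complexity of learning sparse functions with statistical and gradient queries. arXiv:2407.05622.

Leung, G. and Barron, A. R. (2006). Information theory and mixing least-squares regressions. *IEEE Transactions on Information Theory*, 52.

Minsky, M. and Papert, S. (1969). *Perceptrons*. MIT Press.

Nisan, N. and Wigderson, A. (1993). Rounds in communication complexity revisited. *SIAM Journal on Computing*, 22.

Staerk, C., Kateri, M. and Ntzoufras, I. (2021). High-dimensional variable selection via low-dimensional adaptive learning. *Electronic Journal of Statistics*, 15. arXiv:1905.00105.

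Sutera, A., Châtel, C., Louppe, G., Wehenkel, L. and Geurts, P. (2018). Random subspace with trees for feature selection under memory constraints. *AISTATS*. arXiv:1709.01177.

Tian, Y. and Feng, Y. (2021). RaSE: Random subspace ensemble classification. *Journal of Machine Learning Research*, 22(45), 1–93.

Tian, Y. and Feng, Y. (2023). RaSE: A variable screening framework via random subspace ensembles. *Journal of the American Statistical Association*, 118. arXiv:2102.03892.
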